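# Whether a Target Network Can Stabilize Linear Off-Policy TD Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear function approximation, Temporal Difference learning (TD), Fitted Q-Iteration (FQI) and Partial FQI (PFQI, or TD with a target network) are preconditioned iterations for one linear system. Wu, Greenwald and Parr used this view to obtain exact spectral tests for convergence at fixed hyperparameters. We study the question behind such tests: given an off-policy evaluation problem, can the learning rate and the target updates be scheduled so that the algorithm converges? We prove that this question is undecidable. It remains so with a fixed number of features and states, a known model, a nonsingular LSTD system and a realizable Q-function. No algorithm can even separate two extreme cases. In the first, every small enough learning rate admits a periodic target schedule that converges geometrically from every initial point. In the second, no choice of learning rates in the usual range and of hard or soft target updates converges, adaptive choices included. The result extends to the sampled algorithm. We also determine which sets of constant update periods can be the convergent ones: exactly the finite and the cofinite sets.

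## 1 Introduction

Off-policy TD can diverge under linear function approximation [1], and the standard remedy is a target network, refreshed either by periodic copying [2] or by averaging [3]. Wu, Greenwald and Parr [4] showed that the update period selects a preconditioner for the LSTD system. They call TD *stable* if some learning rate makes it converge, and they characterize stability spectrally. For PFQI they give an exact test for each fixed learning rate and period. Their examples show that neither TD nor FQI dominates the other.

This leaves the analogue of stability for target networks unresolved. Nothing obliges a user to keep the hyperparameters constant. On which problems can *some* use of a target network make the algorithm converge?

We show that no computable criterion answers this question. Section 3 writes a schedule as a product of preconditioned steps. When the feature covariance has two eigenvalues, every such step is a mixture of a TD step, an FQI step and no step. Section 4 contains the main theorem and its consequences. The problems constructed there also show that scheduling has real power: every fixed symmetric positive definite preconditioner fails on all of them, yet a periodic target network converges on an undecidable subset. Section 5 returns to constant periods and classifies the convergence patterns that can occur between TD and FQI. All proofs are in the appendix.

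**Related work.** Sufficient conditions for convergence with target networks are known under on-policy sampling [5], regularization [6], assumptions that make FQI converge [7], and over-parameterization [8]. Lee [9] gives joint spectral radius certificates for constant periods and constant soft updates, and notes that intermediate periods are not ordered by the two endpoints. Weissmann et al. [10] show that varying the period improves sample complexity in the tabular case. We know of no earlier undecidability result for target networks.

Undecidability is known for products of *arbitrary* matrices [11–13], for stabilization of switched systems [14], and for planning under partial observability [15]. Those results do not apply directly here. All steps of PFQI are tied to a single linear system, and the scheduler has a continuum of steps, including steps arbitrarily close to the identity. We reduce from the automaton problem of [13] and borrow the restart matrix of [12]. The last step of our stabilization argument is in the spirit of the discontinuity mechanism for the lower spectral radius in [16].

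## 2 Preliminaries

We use the notation of [4]. An *off-policy evaluation (OPE) problem* consists of a finite MDP with rewards $R$ and discount $\gamma\in(0,1)$, a policy with state-action transition matrix $\mathbf P_\pi$, a sampling distribution $\mu>0$ with $\mathbf D=\operatorname{diag}(\mu)$, and a feature matrix $\Phi$ with $d$ columns. It is *rational* if all these data are rational. Let
$$
\Sigma_{cov}=\Phi^\top\mathbf D\Phi,\qquad \Sigma_{cr}=\Phi^\top\mathbf D\mathbf P_\pi\Phi,\qquad \theta_{\phi,r}=\Phi^\top\mathbf DR,\qquad A=\Sigma_{cov}-\gamma\Sigma_{cr}.
$$
Throughout, $A$ is nonsingular. Thus the features are linearly independent, rank invariance holds, and the LSTD system has the unique solution $\theta^\star=A^{-1}\theta_{\phi,r}$ [4, Section 4]. We write $\lambda_{\max}$ for the largest eigenvalue of $\Sigma_{cov}$ and $\rho$ for the spectral radius.

### 2.1 Algorithms

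**Scheduled PFQI.** A *schedule* is a sequence of learning rates $\alpha_k\ge0$ and target update weights $\tau_k\in[0,1]$. Starting from $\bar\theta_0=\theta_0$, the expected algorithm is
$$
\theta_{k+1}=\theta_k-\alpha_k\big(\Sigma_{cov}\theta_k-\gamma\Sigma_{cr}\bar\theta_k-\theta_{\phi,r}\big),\qquad
\bar\theta_{k+1}=(1-\tau_k)\bar\theta_k+\tau_k\theta_{k+1}. \tag{1}
$$
A schedule is *hard* if every $\tau_k$ is 0 or 1. The steps from one hard update to the next form a *period*. TD has periods of length 1, PFQI has periods of constant length $t$, and FQI is the limit $t\to\infty$.

**Stochastic PFQI.** The sampled algorithm draws independent transitions with $(s,a)\sim\mu$ and replaces the first equation in (1) by
$$
\theta_{k+1}=\theta_k+\alpha_k\,\phi(s,a)\big(r(s,a)+\gamma\phi(s',a')^\top\bar\theta_k-\phi(s,a)^\top\theta_k\big).
$$

**Definition 2.1.** Let $\kappa\in(0,2]$. An OPE problem is *$\kappa$-schedulable* if some schedule with all $\alpha_k\le\kappa/\lambda_{\max}$ makes $\theta_k\to\theta^\star$ in (1) from every $\theta_0$.

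The choice $\kappa=2$ includes every learning rate at which regression toward a frozen target converges.

### 2.2 Probabilistic automata

An *automaton* consists of two rational column-stochastic $n\times n$ matrices $W_1,W_2$, a rational probability vector $\nu$, and a rational vector $f\in[0,1]^n$. For a possibly empty word $w=i_1\cdots i_r$, let $W_w=W_{i_r}\cdots W_{i_1}$. The automaton is *accepting* if $f^\top W_w\nu>1/2$ for some word $w$.

**Fact 2.2** (Blondel and Canterini [13]). *It is undecidable whether a given automaton with $n=47$ is accepting.*

The result in [13] has 46 states and a rational threshold $\lambda$ in place of $1/2$. Adding an absorbing state with initial mass $1/2$ and $f$-value $1-\lambda$ gives the form above.

## 3 Unified view: a schedule as a product of preconditioned steps

Let $T=I-A$ be the iteration matrix of TD at learning rate 1, and let $F=\gamma\Sigma_{cov}^{-1}\Sigma_{cr}$ be that of FQI. They satisfy
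$$
I-T=\Sigma_{cov}(I-F). \tag{2}
$$
By (1), a period with learning rates $\alpha_1,\dots,\alpha_t$ multiplies the error $\theta-\theta^\star$ by
$$
G=I-\Big(I-\prod_{j=1}^t(I-\alpha_j\Sigma_{cov})\Big)(I-F). \tag{3}
$$
For equal rates, this is $I-M_{\rm PFQI}A$ with the preconditioner of [4].

**Which systems occur.** The MDP imposes no restriction beyond positive definiteness of the covariance.

**Lemma 3.1.** *Given rational $\gamma\in(0,1)$, $\theta^\star\in\mathbb Q^d$, $B\in\mathbb Q^{d\times d}$ and symmetric positive definite $\Sigma\in\mathbb Q^{d\times d}$, one can compute a rational OPE problem with $3d+1$ states, one action and deterministic transitions such that $\Sigma_{cov}=\Sigma$, $\gamma\Sigma_{cr}=B$ and $Q_\pi=\Phi\theta^\star$.*

The pair $(T,F)$ is still far from arbitrary. By (2), $(I-T)(I-F)^{-1}$ is diagonalizable with positive eigenvalues. This property passes to every common invariant subspace and quotient, so a general pair of matrices cannot be embedded as diagonal blocks of $T$ and $F$.

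**Two covariance eigenvalues.** In this case the whole family (3) lies in a triangle.

**Lemma 3.2.** *Suppose the eigenvalues of $\Sigma_{cov}$ lie in $\{1,\sigma\}$, where $0<\sigma<1$, and all $\alpha_j\in[0,1]$. Put $p=1-\prod_j(1-\alpha_j)$. Then $G=(1-p)I+c_TT+c_FF$ for some $c_T,c_F\ge0$ with $c_T+c_F=p$.*

**One covariance eigenvalue.** With whitened features, hard schedules add nothing to TD.

**Proposition 3.3.** *If $\Sigma_{cov}=I$, some hard schedule with rates in $[0,2]$ converges to $\theta^\star$ from every initial point if and only if all eigenvalues of $A$ have positive real part.*

## 4 The convergence of scheduled PFQI

Theorem 4.1 shows that the situation changes completely once the covariance has a second eigenvalue, however close to the first.

**Theorem 4.1.** *There is an absolute constant $d$ with the following property. Fix rational $\gamma\in(0,1)$ and $\sigma\in[1/2,1)$. From any 47-state automaton one can compute a rational OPE problem with $d$ features, $3d+1$ states and deterministic transitions, in which $Q_\pi=\Phi\theta^\star$, $\det A<0$, and $\Sigma_{cov}$ is diagonal with eigenvalues $1$ and $\sigma$. It satisfies:*

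*(a) If the automaton is accepting, there are durations $\ell_1,\dots,\ell_r>0$ and $\alpha_0>0$ such that, for every constant learning rate $\alpha\in(0,\alpha_0)$, the hard schedule that cycles through the periods $\lceil\ell_1/\alpha\rceil,\dots,\lceil\ell_r/\alpha\rceil$ converges geometrically to $\theta^\star$ from every initial point.*

*(b) If the automaton is not accepting, there is a linear functional $m$ such that, from $\theta_0=0$, every schedule with $\alpha_k\in[0,1]$ has $m(\theta_k-\theta^\star)\ge1$ for all $k$. If moreover $\sum_k\alpha_k=\sum_k\tau_k=\infty$, then $\|\theta_k\|\to\infty$.*

Part (a) uses only the simplest time-varying schedules. Part (b) excludes every sequence of hyperparameters, so it also excludes rules that choose them from the observed iterates. Every version of the question between these extremes is therefore undecidable.

**Corollary 4.2.** *For each $\kappa\in(0,2]$, it is undecidable whether a rational OPE problem is $\kappa$-schedulable, even with fixed numbers of features and states. This remains true if learning rates must be constant, if schedules must be hard or periodic, or if convergence is required only from $\theta_0=0$. For $\kappa\le1$, it holds with the condition number of $\Sigma_{cov}$ arbitrarily close to 1.*

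**Corollary 4.3.** *The rational problems that are not $\kappa$-schedulable are not recursively enumerable. On the problems of Theorem 4.1(a), no computable function of the input bounds the least number of target updates per cycle of a convergent periodic hard schedule with rates in $[0,1]$.*

In particular, any sound family of mechanically checkable divergence certificates misses some problem on which no schedule works.

**Schedules versus fixed preconditioners.** Since $\det A<0$, the matrix $I-MA$ has a real eigenvalue above 1 for every symmetric positive definite $M$. Thus TD, FQI and PFQI with any constant period and any $\alpha\in(0,2/\lambda_{\max})$ fail on all these problems. In case (a), varying the period is enough to restore convergence.

**Stochastic and batch PFQI.** A rational $\mu$ is the empirical distribution of a finite dataset, so Theorem 4.1 applies verbatim to the batch algorithm. It also survives sampling.

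**Corollary 4.4.** *In case (a), for every deterministic sequence $\alpha_k\to0$ with $\sum_k\alpha_k=\infty$, there are deterministic hard update times for which stochastic PFQI converges to $\theta^\star$ almost surely and in $L^1$ from every initial point. In case (b), no deterministic schedule with rates in $[0,1]$ gives $L^1$ convergence to $\theta^\star$ from $\theta_0=0$.*

**Idea of the construction.** One coordinate $m$, the *carrier*, grows by about $5/4$ per step. One, two or three FQI steps followed by a long TD phase feed a letter to a copy of the automaton. The third letter restarts the automaton and multiplies its mass by twice the acceptance probability. Longer runs of FQI steps load the automaton from the carrier or subtract its mass from the carrier. The carrier can therefore change sign exactly when the automaton is accepting. A sign change lets us cancel the dominant mode by the intermediate value theorem.

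This ideal pair of matrices violates the constraint (2). We enforce the constraint by adding an echo with a long delay $L$. The echo creates errors of relative size about $(4/5)^L$, which a scheduler could try to accumulate. To prevent this, the carrier receives a bonus whenever an error is possible. The bonus fades only at about the rate $(9/10)^L$, so it outweighs the errors. Both disappear in the limit of long TD phases.

## 5 Constant periods between TD and FQI

Fix $\alpha\in(0,1/\lambda_{\max}]$, and let $\mathcal T$ be the set of constant periods for which PFQI converges from every initial point. Convergence of FQI implies that $\mathcal T$ is cofinite [4, Theorem 8.3]. Theorem 5.1 shows that eventual constancy is the only restriction on $\mathcal T$.

**Theorem 5.1.** *The set $\mathcal T$ is finite or cofinite. Conversely, for every rational $\gamma\in(0,1)$, each finite or cofinite set of positive integers equals $\mathcal T$ for some rational OPE problem with $\alpha=1$. In the cofinite case, the problem can be chosen so that FQI converges.*

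For example, TD and FQI may both converge while PFQI diverges precisely at the prime periods below one million.

## 6 Discussion

The preconditioning view reduces each fixed algorithm to one matrix, whose spectrum decides convergence. We have shown that no computable theory covers all ways of scheduling the same algorithm. Guarantees for target networks must restrict the problems or the schedules, or settle for sufficient conditions. The proof also shows that it is undecidable whether a linear sampled-data feedback loop [17] can be stabilized by choosing its sampling instants, since the matrices $\Psi(\ell)$ in Appendix B.3 are the transition matrices of such a loop.

These are worst-case results. Our dimension, $d=43095$, is not optimized, and we make no claim about typical problems. We leave open the smallest undecidable dimension and the decidability of convergence under *every* schedule.

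## A Unified view

### A.1 Proof of Lemma 3.1

Take states $s_i,s_i',s_i''$ for $1\le i\le d$ and an absorbing state $o$ with $\phi(o)=0$. The transitions are $s_i\to s_i'\to o$ and $s_i''\to o$. With $e_i$ the standard basis, set
$$
\phi(s_i)=e_i,\quad \mu(s_i)=\epsilon,\qquad \phi(s_i')=B^\top e_i/(\gamma\epsilon),\quad \mu(s_i')=\epsilon^3 .
$$
Then $\gamma\Sigma_{cr}=B$, and these states contribute $\epsilon(I+B^\top B/\gamma^2)$ to the covariance. Choose a rational $0<\epsilon<1/(4d)$ so small that $\Sigma-\epsilon(I+B^\top B/\gamma^2)$ is positive definite. Its $LDL^\top$ factorization writes it as $\sum_ic_iy_iy_i^\top$ with rational $c_i>0$ and rational $y_i$.

Set $\phi(s_i'')=Ny_i$ and $\mu(s_i'')=c_i/N^2$, where the integer $N$ is so large that these masses total less than $1/2$. Give the remaining mass to $o$. Then $\Sigma_{cov}=\Sigma$. Finally, set $R=(I-\gamma\mathbf P_\pi)\Phi\theta^\star$. ∎

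### A.2 Proof of Lemma 3.2

Let $p'=1-\prod_j(1-\sigma\alpha_j)$, so $p'\le p$. Appending a step of size $\alpha$ increases $\sigma p$ by $\sigma\alpha(1-p)$ and $p'$ by $\sigma\alpha(1-p')$. Hence $\sigma p\le p'$ by induction. Put
$$
c_T=\frac{p-p'}{1-\sigma},\qquad c_F=\frac{p'-\sigma p}{1-\sigma}.
$$
These numbers are nonnegative, with $c_T+c_F=p$ and $\sigma c_T+c_F=p'$. Therefore $I-\prod_j(I-\alpha_j\Sigma_{cov})=c_T\Sigma_{cov}+c_FI$. Substitute this in (3) and use (2). ∎

### A.3 Proof of Proposition 3.3

Every complete or incomplete period multiplies the error by $I-pA$ for some $p\ge0$. If $A$ has an eigenvalue $\lambda$ with $\Re\lambda\le0$, then $|1-p\lambda|\ge1$, so these products cannot tend to zero. Otherwise TD converges for small learning rates. ∎

## B The convergence of scheduled PFQI

In Sections B.1 and B.2, $\|\cdot\|$ denotes the $\ell_1$ norm and its operator norm.

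### B.1 The construction

**The ideal pair.** Let $W_3=2\nu f^\top$. Consider vectors
$$
x=(m,b,a_1,\dots,a_5,z_0,\dots,z_3)\in\mathbb R^{195},
$$
where each $z_i\in\mathbb R^{47}$ and the other coordinates are scalars. Define linear maps $X$ and $Y$ by the following table.

| Coordinate | Value in $Xx$ | Value in $Yx$ |
|---|---|---|
| $m$ | $m$ | $m+b+2a_5-0.01\,\mathbf 1^\top z_3$ |
| $b$ | $0.9(b+a_1)$ | $0$ |
| $(a_1,\dots,a_5)$ | $0$ | $(m,a_1,\dots,a_4)$ |
| $z_0$ | $z_0+\sum_{i=1}^3W_iz_i$ | $a_5\nu$ |
| $(z_1,z_2,z_3)$ | $0$ | $(z_0,z_1,z_2)$ |

We have $\|X\|\le2$ and $\|Y\|\le3$. Also $X=E_1+0.9E_2$, where $E_1$ and $E_2$ are projections with $E_1E_2=E_2E_1=0$. The vector $E_1x$ has the same $m$ and $z_0$ coordinates as $Xx$ and is zero elsewhere. The vector $E_2x$ has $b$-coordinate $b+a_1$ and is zero elsewhere. The ranks of $E_1$ and $E_2$ are 48 and 1.

**The echo.** Set $K=5/4$, $L=220$ and $c=1/\sigma-1\in(0,1]$. The matrix $(I-KX)^{-1}=I-5E_1-9E_2$ has norm at most 11. Hence
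$$
C=-cI-K(Y-X)(I-KX)^{-1}
$$
satisfies $\|C\|\le70$. On the space of vectors $(x,u_1,\dots,u_L)$ with $u_i\in\mathbb R^{195}$, which has dimension $d=195(L+1)$, define
$$
T(x,u)=(KXx,\,0,\,u_1,\dots,u_{L-1}),\qquad F=T+UV,
$$
where
$$
V(x,u)=K(Y-X)x+Cu_L,\qquad Uv=(v,v,0,\dots,0).
$$
We regard $m$ as a linear functional on this space, and extend $E_1,E_2$ by zero on the $u$-coordinates. Let $\mathbf e$ be the vector with $m=1$ and all other coordinates zero.

**The OPE problem.** We have $\det(I-T)=(-1/4)^{48}(-1/8)<0$ and
$$
(I-T)^{-1}Uv=\big((I-KX)^{-1}v,\,v,\dots,v\big).
$$
The choice of $C$ gives $V(I-T)^{-1}U=-cI$. Hence $\Pi=-c^{-1}UV(I-T)^{-1}$ is a projection of rank 195, and $I-F=(I+c\Pi)(I-T)$. Therefore
$$
I-T=\Sigma(I-F),\qquad \Sigma:=(I+c\Pi)^{-1}=I-(1-\sigma)\Pi .
$$
In a rational basis adapted to the kernel and range of $\Pi$, the matrix $\Sigma$ is diagonal with eigenvalues $1$ and $\sigma$. Apply Lemma 3.1 in this basis, with $B=\Sigma F$ and $\theta^\star=-\mathbf e$. The resulting problem has TD matrix $T$, FQI matrix $F$ and $A=I-T$. The initial point $\theta_0=0$ has error $\mathbf e$. We continue to calculate in the coordinates $(x,u)$.

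### B.2 The non-accepting case

**Lemma B.1.** *If the automaton is not accepting, every product $G$ of $k$ factors from $\{T,F\}$ satisfies $m(G\mathbf e)\ge(6/5)^k$.*

*Proof.* **Step 1: a potential for the ideal pair.** For $z\in\mathbb R^{47}$, let $\|z\|_*=\sup_w\|W_wz\|$, where $w$ ranges over all words in $\{1,2,3\}$. If $w$ contains no 3, then $\|W_w\|=1$ and $W_3W_w\nu=(2f^\top W_w\nu)\nu$, with the scalar in $[0,1]$. Splitting a general word at its letters 3 gives
$$
\|z\|\le\|z\|_*\le2\|z\|,\qquad \|\nu\|_*=1,\qquad \|W_iz\|_*\le\|z\|_* .
$$
Writing $y^\pm=\max(\pm y,0)$, define
$$
\psi(x)=m-\sum_{i=0}^3\|z_i\|_*-200\Big(b^-+\sum_{i=1}^5a_i^-\Big).
$$
This function is 200-Lipschitz, and $\psi(Xx)\ge\psi(x)$. If $\psi(x)\ge0$, then $m\ge0$ and
$$
\psi(Yx)-\psi(x)=b+2a_5-|a_5|+200(b^-+a_5^-)+\|z_3\|_*-0.01\,\mathbf 1^\top z_3\ \ge\ b^++a_5^+, \tag{4}
$$
$$
m(Yx)\ge m-b^--2a_5^--0.01\|z_3\|_*\ge0.99\,m. \tag{5}
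$$

**Step 2: the actual recursion.** Apply the factors to $\mathbf e$ one at a time, calling step $k=0,1,\dots$ a T-step or an F-step. Let $K^kx_k$ be the $x$-component before step $k$, and let $K^{k+1}v_k$ be the $u_1$-component after it. Put $v_k=0$ for $k<0$ and $m_k=m(x_k)$. At a T-step,
$$
x_{k+1}=Xx_k,\qquad v_k=0,\qquad \eta_k:=0 .
$$
At an F-step,
$$
x_{k+1}=Yx_k+\eta_k,\qquad v_k=(Y-X)x_k+\eta_k,\qquad \eta_k:=K^{-L}Cv_{k-L}.
$$
Thus $\eta_k\ne0$ only if steps $k$ and $k-L$ are both F-steps.

Let $\epsilon=7070K^{-L}$. For $L=220$ we have $400\cdot7070\,L<1.1025^L$, that is,
$$
400L\epsilon<0.882^L=(0.9\cdot0.98)^L. \tag{6}
$$
We prove by induction on $k$ that, for all $j\le k$:

1. $\psi(x_j)\ge0$;
2. $|a_i(x_j)|\le1.05^i\,m_j$ for each $i$, and $|b(x_j)|\le10m_j$;
3. if $j\ge1$, then $m_j\ge0.98m_{j-1}$ and $\|v_{j-1}\|\le101m_{j-1}$.

These hold for $k=0$. Assume them for $k$. Items 1 and 2 give $\|x_k\|\le20m_k$. For $L\le j\le k$, item 3 and (6) give
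$$
\|\eta_j\|\le\epsilon\,m_{j-L}\le0.01\,m_i\qquad\text{for all } i\in[j-L,j]. \tag{7}
$$
For $j<L$ we have $\eta_j=0$.

**Step 3: items 2 and 3 at time $k+1$.** At a T-step they follow from $m_{k+1}=m_k$ and $0.9(10+1.05)<10$. At an F-step, (5) and (7) give $m_{k+1}\ge0.98m_k$. Moreover,
$$
\|v_k\|\le5\cdot20m_k+0.01m_k,\qquad |b(x_{k+1})|\le0.01m_k,
$$
and $|a_i(x_{k+1})|\le(1.05^{i-1}+0.01)m_k\le1.05^im_{k+1}$.

**Step 4: item 1 at time $k+1$.** Define the bonus $g_j=b(x_j)^++a_5(x_j)^+$ at F-steps and $g_j=0$ at T-steps. By (4),
$$
\psi(x_{k+1})\ge1+\sum_{j\le k}g_j-200\sum_{j\le k}\|\eta_j\|. \tag{8}
$$
Fix $j\le k$ with $\eta_j\neq0$. We claim that some $j'\in(j-L,j]$ satisfies
$$
g_{j'}\ge\tfrac12\,0.882^L\,m_{j-L}. \tag{9}
$$

Suppose first that all steps in $[j-L,j]$ are F-steps. Then $a_5(x_j)$ equals $m_{j-5}$ plus five errors, each at most $0.01m_{j-5}$ in size by (7). Hence $g_j\ge0.95\cdot0.98^Lm_{j-L}$, and $j'=j$ works.

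Otherwise there are F-steps $i<j'$ in $[j-L,j]$ separated by a nonempty run of T-steps. By (7), $(b+a_1)(x_{i+1})\ge0.99m_i$. Therefore
$$
g_{j'}\ge b(x_{j'})=0.9^{\,j'-i-1}(b+a_1)(x_{i+1})\ge0.99\cdot0.882^L\,m_{j-L}.
$$
This proves (9).

By (6), (7) and (9), $g_{j'}\ge200L\|\eta_j\|$. Each $j'$ is assigned to at most $L$ indices $j$, so the right side of (8) is at least 1. This completes the induction. Finally, $m(G\mathbf e)=K^km_k\ge(0.98K)^k\ge(6/5)^k$. ∎

### B.3 The accepting case

For $\ell\ge0$, define
$$
\Psi(\ell)=I-(I-e^{-\ell\Sigma})(I-F).
$$
By (3), this is the limit as $\alpha\to0$ of a period of length $\lceil\ell/\alpha\rceil$ at learning rate $\alpha$.

**Lemma B.2.** *If the automaton is accepting, then $\rho(\Psi(\ell_r)\cdots\Psi(\ell_1))<1$ for some $\ell_1,\dots,\ell_r>0$.*

*Proof.* Let $\mathcal G$ be the set of finite products of matrices $\Psi(\ell)$. It contains $\Psi(0)=I$, and it is path connected because all durations can be shrunk to zero. Its closure $\overline{\mathcal G}$ is closed under multiplication and contains $F=\lim_{\ell\to\infty}\Psi(\ell)$. Since $\Psi'(0)=T-I$, the closure also contains the TD phases
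$$
\Xi(\ell)=e^{\ell(T-I)}=\lim_{j\to\infty}\Psi(\ell/j)^j .
$$
By continuity of $\rho$, it suffices to find an element of $\overline{\mathcal G}$ with spectral radius below 1.

The nonzero eigenvalues of $T$ are $5/4$ and $9/8$. They are semisimple, with spectral projections $E_1$ and $E_2$. Hence, as $\ell\to\infty$,
$$
\Xi(\ell)=e^{\ell/4}E_1+e^{\ell/8}E_2+O(\ell^Le^{-\ell}). \tag{10}
$$
If the $u$-coordinates start at zero, no echo arrives in the first $L$ steps. Thus, for $j\le6$, $F^j$ acts on the $x$-component of such a vector as $K^jY^j$.

**Step 1: a sign change.** Write vectors in the range of $E_1$ as $(m,z)$, where $z=z_0$. Define the functional $\omega(y)=m-0.01\,\mathbf 1^\top z$, where $(m,z)=E_1y$. The table gives
$$
E_1F^6\mathbf e=K^6(3,\nu),\qquad E_1F^i(m,z)=K^i(m,W_iz)\quad(i=1,2,3).
$$
Choose a word $w$ in $\{1,2\}$ with $\beta=2f^\top W_w\nu>1$, and choose $j$ with $\beta^j>300$. Since $(W_3W_w)^j\nu=\beta^j\nu$, some product of factors $E_1$ and $F$ sends $\mathbf e$ to a positive multiple of $(3,\beta^j\nu)$. On this vector $\omega$ is negative.

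By (10), $e^{-\ell/4}\Xi(\ell)\to E_1$. Replace each $E_1$ by $\Xi(\ell)$ with $\ell$ large, and then approximate the product within $\mathcal G$. This gives $J_1\in\mathcal G$ with $\omega(J_1\mathbf e)<0$. Fix a continuous path $J_h\in\mathcal G$, $0\le h\le1$, from $J_0=I$ to $J_1$. Note that $\omega(J_0\mathbf e)=1$.

**Step 2: a product of almost rank one.** Let $E=E_1+E_2$, and write vectors in its range as $(m,b,z)$. The table gives
$$
EF^5(m,b,z)=K^5(m+b-0.01\,\mathbf 1^\top z)\,(1,1,0).
$$
So $EF^5E$ has rank one, and $E_1F^5E_1=K^5\mathbf e\,\omega$.

Let $\Omega_\ell=\Xi(\ell)F^5\Xi(\ell)\in\overline{\mathcal G}$. By (10), it differs from the rank-one matrix $\Xi(\ell)EF^5E\,\Xi(\ell)$ by $O(\ell^Le^{-3\ell/4})$, and
$$
e^{-\ell/2}\Omega_\ell\to K^5\mathbf e\,\omega. \tag{11}
$$
The product of the two largest singular values of $\Omega_\ell$ is therefore $O(\ell^Le^{-\ell/4})$. The same bound holds for $J_h\Omega_\ell$, uniformly in $h$.

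**Step 3: cancellation.** By (11), $\operatorname{tr}(J_0\Omega_\ell)>0>\operatorname{tr}(J_1\Omega_\ell)$ for large $\ell$. Choose $h=h(\ell)$ with $\operatorname{tr}(J_h\Omega_\ell)=0$. Order the eigenvalues of this matrix so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. They sum to zero, so $|\lambda_1|\le(d-1)|\lambda_2|$. By Weyl's inequality, $|\lambda_1\lambda_2|$ is at most the product of the two largest singular values. Consequently,
$$
\rho(J_h\Omega_\ell)^2\le(d-1)|\lambda_1\lambda_2|=O(\ell^Le^{-\ell/4}),
$$
which is below 1 for large $\ell$. ∎

### B.4 Proof of Theorem 4.1

The structural claims were established in Section B.1.

(a) Take the durations from Lemma B.2. As $\alpha\to0$, the error matrix of one cycle tends to $\Psi(\ell_r)\cdots\Psi(\ell_1)$. Its spectral radius is therefore below 1 for all small $\alpha$. Within a cycle the error grows by at most a fixed factor, so convergence is geometric.

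(b) First let the schedule be hard. Then $\theta_k-\theta^\star$ is obtained from $\mathbf e$ by applying one matrix (3) per period, the last period possibly being incomplete. Expand each matrix by Lemma 3.2 and apply Lemma B.1 to each resulting word. This gives
$$
m(\theta_k-\theta^\star)\ge\prod_i\Big(1-p_i+\tfrac65p_i\Big)=\prod_i(1+p_i/5)\ge1,
$$
where $p_i$ is the value of $p$ for period $i$. If the rates in that period sum to $S_i$, then $p_i\ge1-e^{-S_i}$. With infinitely many updates and $\sum_k\alpha_k=\infty$, we obtain $\sum_ip_i=\infty$, and the lower bound tends to infinity.

For a general schedule, replace each $\tau_k$ by an independent Bernoulli variable with mean $\tau_k$. By linearity, the mean of this random hard trajectory is the trajectory of (1). Hence $m(\theta_k-\theta^\star)\ge1$ again. If $\sum_k\tau_k=\infty$, the random schedule has infinitely many updates almost surely. When also $\sum_k\alpha_k=\infty$, Fatou's lemma gives $m(\theta_k-\theta^\star)\to\infty$. ∎

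### B.5 Proof of Corollary 4.2

For $\kappa\le1$, each variant has answer yes in case (a) and no in case (b), so Fact 2.2 applies. The condition number is $1/\sigma$.

For $1<\kappa\le2$, append a coordinate before applying Lemma 3.1, replacing $\Sigma$, $B$ and $\theta^\star$ by $\Sigma\oplus2$, $B\oplus0$ and $(\theta^\star,0)$. Now $\lambda_{\max}=2$, so all permitted rates lie in $[0,1]$ and (b) still applies. The new coordinate is decoupled and converges for every constant $\alpha\in(0,1)$, so (a) also applies. ∎

### B.6 Proof of Corollary 4.3

Accepting automata can be enumerated by searching over words. An enumeration of the non-schedulable problems would enumerate the remaining automata, contradicting Fact 2.2.

Suppose a bound $N$ on the number of updates per cycle were computable. By decidability of the first-order theory of the reals, we could decide whether some product of $N$ matrices from the triangle $\operatorname{conv}\{I,T,F\}$ has spectral radius below 1. In case (a) such a product exists by Lemma 3.2. In case (b), Lemma B.1 gives $m(G^j\mathbf e)\ge1$ for every such product $G$ and every $j$, so none exists. This again contradicts Fact 2.2. ∎

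### B.7 Proof of Corollary 4.4

In case (b), $\mathbb E\theta_k$ follows (1), so it does not tend to $\theta^\star$.

In case (a), update the target as soon as the rates in the current period sum to at least $\ell_i$, cycling through $i=1,\dots,r$. Transitions are deterministic and $Q_\pi=\Phi\theta^\star$, so every sampled TD error vanishes at $\theta^\star$. Between updates, the joint error of $(\theta,\bar\theta)$ is therefore multiplied by $I+\alpha_kZ_k$, where the $Z_k$ are bounded, independent and identically distributed. Let $Z$ be their mean. Then
$$
\mathbb E\big[(I+\alpha_kZ_k)^{\otimes2}\big]=I+\alpha_k(Z\otimes I+I\otimes Z)+O(\alpha_k^2).
$$
Along the periods of type $i$, the sum of the rates tends to $\ell_i$ and the sum of their squares tends to zero. The first and second moments of the product over such a period thus tend to $e^{\ell_iZ}$ and $(e^{\ell_iZ})^{\otimes2}$. It follows that the error matrix $G_j$ of cycle $j$ tends in $L^2$ to $G=\Psi(\ell_r)\cdots\Psi(\ell_1)$.

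Choose a norm in which $\|G\|<1$. Then $\mathbb E\|G_j\|\le q$ for some $q<1$ and all large $j$. The $G_j$ are independent, so the expected error norms at the ends of cycles are summable. This gives almost sure and $L^1$ convergence at those times. Within a cycle the error grows by at most a deterministic constant factor. ∎

## C Constant periods between TD and FQI

### C.1 Proof of Theorem 5.1

**Necessity.** Let $G_t$ be the matrix (3) for $t$ steps of size $\alpha$. By the Schur–Cohn criterion, $\rho(G_t)<1$ is determined by the signs of finitely many polynomials in its entries. Since $I-\alpha\Sigma_{cov}$ is diagonalizable with nonnegative eigenvalues, each such polynomial has the form $\sum_jc_j\beta_j^t$ for $t\ge1$, with distinct $\beta_j>0$. Its sign is eventually constant. Hence $\mathcal T$ is finite or cofinite.

**Removing one period.** Fix $t_0\ge1$. We construct a system with $\alpha=1$ for which only the period $t_0$ fails. Take $\Sigma_{cov}=\operatorname{diag}(1-q_j)$ with rational $q_j\in(0,1)$, and $F=\mathbf 1h^\top$. Put $g(k)=\sum_jh_jq_j^k$. Then
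$$
G_t=\operatorname{diag}(q_j^t)+(1-q_j^t)_j\,h^\top .
$$
By the matrix determinant lemma, a number $\lambda$ with $|\lambda|\ge1$ is an eigenvalue of $G_t$ if and only if $\chi_t(1/\lambda)=1$, where
$$
\chi_t(y)=\sum_{i\ge1}\big(g((i-1)t)-g(it)\big)y^i .
$$
Changing $g$ by $\delta$ in $\ell^1$ changes every $\chi_t$ by at most $2\delta$ on the closed unit disc. The sequences $g$ available with rational $h_j,q_j$ are dense in $\ell^1$. Indeed, a bounded sequence annihilating them has a power series that vanishes on $(0,1)$, and is therefore zero.

Consider the sequence $g_0(k)=k/t_0$ for $0\le k\le t_0$, with $g_0(k)=0$ afterwards. For it, $\chi_t=0$ when $t>t_0$. For $t\le t_0$ and $i=\lfloor t_0/t\rfloor$,
$$
\chi_t(y)=\frac{t}{t_0}\big(iy^{i+1}-y-\cdots-y^i\big).
$$
Thus $\chi_{t_0}(-1)=2$. For $t<t_0$, the maximum of $|\chi_t|$ on the disc is strictly below 2. This is clear if $it<t_0$. If $it=t_0$, then $i\ge2$, and equality would force $y=1$, where $\chi_t$ vanishes.

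Multiply $g_0$ by a constant slightly above $1/2$ and approximate it closely by an available $g$. Then $|\chi_t|<1$ on the disc for all $t\ne t_0$, so those periods converge. On the other hand, $\chi_{t_0}(-1)>1$ and $\chi_{t_0}(0)=0$, so $G_{t_0}$ has an eigenvalue below $-1$. The only possible nonzero eigenvalue of $F$ is $g(0)$, which is close to zero. Hence FQI converges and $A$ is nonsingular.

**Removing all large periods.** For $N\ge1$, take one feature with $\Sigma_{cov}=1/2$ and $F=1-a$, where the rational number $a$ satisfies $a(1-2^{-N})<2<a(1-2^{-N-1})$. Then $G_t=1-a(1-2^{-t})$ has modulus below 1 exactly when $t\le N$.

**Combining the blocks.** A direct sum of systems has the intersection of their sets of convergent periods. Finite direct sums of the blocks above, together with the scalar block $\Sigma_{cov}=1/2$, $F=0$, therefore produce every finite or cofinite set. A cofinite set needs no block of the second kind, so FQI converges in that case. Lemma 3.1 realizes each direct sum as a rational OPE problem. ∎
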